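# Decentralized Solution of Random k-SAT up to Density (1−o(1)) 2^k ln k / k for Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized CSP solver, as defined by Duffy, Bordenave and Leith, updates each variable from one bit of feedback: whether all of that variable's clauses hold. Their simulations suggested that their Communication-Free Learning (CFL) algorithm competes with centralized solvers on random $k$-SAT, but their proved bound is exponential. We consider random $k$-SAT with $k$ large and fixed, at any clause density up to $(2^k/k)(\ln k-\ln\ln k-11)$. To leading order, this is the largest density at which any polynomial-time algorithm is known to succeed. We prove that, with high probability, CFL finds a satisfying assignment in polynomially many iterations, provided that its learning rate is a sufficiently small constant and each variable's distribution starts as a point mass rather than uniform. We then give a second decentralized solver, which uses a shared iteration counter and knows $k$ and the number $N$ of variables. At the same densities it needs only $O(\log^3N\log\log N)$ iterations.

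## I. Introduction

When the variables of a Constraint Satisfaction Problem (CSP) sit at separate wireless devices, a device may sense a conflict without being able to identify its cause or communicate with anyone about it. Duffy, Bordenave and Leith [1] called algorithms that work under this restriction *decentralized CSP solvers*. They introduced one, CFL, and bounded its convergence time on satisfiable instances by $\exp(O(N^2))$. They closed by asking how much performance is lost through decentralization. This paper addresses that question on the benchmark that prompted it.

### A. Motivating example: random k-SAT

In the experiments of [1], CFL solved random $k$-SAT about as quickly as WalkSAT, and kept working at densities where WalkSAT slowed sharply. This is surprising, since a variable running CFL cannot see a clause, count its violated clauses, or observe another variable.

The relevant density scale is known. With $rN$ clauses and large $k$, solutions exist up to $r\approx2^k\ln2$, but polynomial-time algorithms are known only up to $r\approx 2^k\ln k/k$ [2]. There the solution space shatters [3], and low-degree algorithms provably fail a constant factor later [4]. We ask whether one bit of feedback suffices to reach this scale.

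### B. Contribution

We prove two theorems. Both hold with high probability for fixed $k$ and $r$ satisfying
$$0<r\le \frac{2^k}{k}\,(\ln k-\ln\ln k-11),\tag{1}$$
a condition that requires $k$ to be large.

First, CFL converges in polynomial time if its learning rate is a small enough constant and it starts from point masses. Its update rule is unchanged. Second, a decentralized solver with a shared iteration counter and knowledge of $k$ and $N$ converges in $O(\log^3N\log\log N)$ iterations. Relative to known centralized algorithms, decentralization therefore costs nothing in the leading order of the density.

Section II gives the model and related work. Section III presents the algorithms and theorems, and Section IV concludes. The proofs are in the Appendix.

## II. Decentralized CSP solvers

A CSP has $N$ variables, here binary, and a collection of clauses. We write $\vec x(t)$ for the assignment at iteration $t=0,1,\dots$. A variable is *satisfied* at an iteration if every clause containing it is satisfied.

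**Definition 1 (Decentralized CSP solver [1]).** All variables update synchronously. Each chooses its next value from its own state, its private random choices and the bit saying whether it is satisfied. On a satisfiable instance, the sequence $\vec x(t)$ must almost surely reach a solution and stay at the first one it reaches.

In both algorithms below, a satisfied variable keeps its value at the next iteration. A solution is therefore never left.

### A. Formulating random k-SAT as a CSP

A *possible clause* is a pair $C=(K,\omega)$, where $K$ is a set of $k$ variables and $\omega\in\{0,1\}^K$. It is violated exactly when the assignment equals $\omega$ on $K$.

**Definition 2 (Random k-SAT).** A random formula of density $r$ consists of $M=\lfloor rN\rfloor$ independent uniform choices from the $2^k\binom Nk$ possible clauses.

### B. Related work - existing guarantees need access to the clauses

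Classical heuristics reach densities of order $2^k/k$ [5], as does the random-walk form of WalkSAT [6]. Coja-Oghlan's algorithm Fix [2] reaches $(1-o_k(1))2^k\ln k/k$ and is the closest precedent for our results. It inspects clauses sequentially and finishes with a matching computation. Bresler and Huang [4] showed that a local version finds approximate solutions at that density. A basic form of Survey Propagation guided decimation fails beyond it [7]. Two recent preprints announce sampling algorithms up to the reconstruction threshold [8], [9], which has the same leading term. We do not claim to match its lower-order terms. All of these algorithms read the clauses.

Fast decentralized algorithms are known for colouring graphs of maximum degree $\Delta$ with $\Delta+1$ colours [10], [11]. There every variable can always satisfy all its clauses by changing its own value, which is false in random $k$-SAT.

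We use several earlier ideas. The preference for flips that violate no clause comes from [12], and their availability at density (1) drives Fix. Confining the remaining work to small components goes back to Beck [13]. Our induction on component size follows Aizenman and Lebowitz [14]. Locking a variable after one move per pass is the device of Kernighan and Lin [15]. The last step in the proof of Theorem 1 adapts the convergence argument of [1].

## III. Two decentralized CSP solvers

### A. Communication-Free Learning

We take the two parameters of CFL to be equal, $a=b$, as in the experiments of [1], and call $b$ the learning rate. For binary variables started from point masses, CFL has the following equivalent description. Each variable stores a value, its *anchor*, and an integer $u$, its *age*. It is *away* when it holds the value opposite to its anchor.

> **Algorithm 1: CFL from a point mass**
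>
> 1. Set the anchor to the initial value and set $u=0$.
> 2. At each iteration, be away with probability $p(u)=\frac12\left(1-(1-b)^u\right)$.
> 3. If satisfied, make the current value the anchor and set $u=0$. Otherwise increase $u$ by one.

The only difference from [1] is that the initial distribution there is uniform. Point masses are the state of the original algorithm once it has solved an instance. Algorithm 1 thus also describes its automatic restart when that instance is replaced by a new one.

### B. CFL solves random k-SAT in polynomial time

**Theorem 1.** *Let $k$ and $r$ satisfy (1). There is $b_0(k)>0$ such that, for each $0<b\le b_0(k)$, there is $A=A(k,b)$ with the following property. From any initial assignment independent of the random formula, Algorithm 1 finds a solution within $N^A$ iterations with probability $1-O(N^{-1/2})$.*

When $b$ is small, an unsatisfied variable occasionally tries its other value and keeps it only if no clause is violated. At density (1), its first trial succeeds with probability at least a large multiple of $\ln k/k$. Nearly every clause therefore contains variables that can repair it harmlessly.

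A positive fraction of clauses have no such variable, and near them CFL behaves irregularly. The main step is to show that this behaviour cannot spread. Repairable clauses around it become satisfied before the disturbance can pass through them, so all later activity stays in components of size $O(\log N)$.

### C. A solver with polylogarithmic convergence time

The second algorithm has integer parameters $n$ and $P$. A *slot* consists of two iterations, and a *sweep* of $P$ slots. Each variable owns one slot in every sweep. Its anchor is the value it holds in the first iteration of the current slot. A variable is either locked or unlocked.

- In a **test sweep**, an unlocked variable that is unsatisfied in the first iteration of its slot flips in the second. If it is then satisfied, it keeps the new value and locks. Otherwise it flips back.
- In a **forcing sweep**, an unlocked variable acts if it was unsatisfied both in the first iteration of the sweep and in the first iteration of its slot. It flips, keeps the new value whatever the feedback, and locks.

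A flip that is kept is a *move*.

> **Algorithm 2: Test and Force (TF)**
>
> 1. Start unlocked, choose a uniformly random slot, and perform a test sweep.
> 2. Perform $n$ *blocks*. In each, choose a new uniformly random slot and perform $\lceil\log_2n\rceil+1$ *epochs*. In each epoch, unlock and then repeat $n$ times a test sweep followed by a forcing sweep.
> 3. Continue with Algorithm 1.

Step 3 ensures almost sure convergence on every satisfiable binary CSP, by the argument of [1].

**Theorem 2.** *Let $k$ and $r$ satisfy (1). There are choices of $n,P=\Theta_k(\log N)$ such that, from any initial assignment independent of the random formula, TF finds a solution within $O_k(\log^3N\log\log N)$ iterations with probability $1-O(N^{-1/2})$.*

### D. Parameterization

The constants are not optimized. Condition (1) requires $k>8\times10^5$, the proof gives an extremely small $b_0(k)$, and the constants in Theorem 2 are correspondingly large. The theorems are asymptotic and do not cover the experiments of [1] with $k\le5$.

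## IV. Conclusions

For large $k$, one bit of feedback per variable suffices to solve random $k$-SAT up to the leading-order density reached by known centralized algorithms. CFL does so in polynomial time from point masses with a small learning rate. TF does so in polylogarithmic time with a shared counter and knowledge of $k$ and $N$.

We have not proved the linear running time observed in [1], and our proof does not cover the uniform initialization. Under that initialization, variables that have never been satisfied keep tossing fair coins, which requires a different analysis of the early iterations.

## Appendix: Convergence proofs

### A. Preliminaries

We treat both algorithms together until the last two subsections, following TF only to the end of Step 2. Constants $c_1,c_2,\dots$ depend on $k$ alone, and $N$ is large. Condition (1) implies $k/\ln k>e^{11}$. Put
$$\rho=\ln k-\ln\ln k-10>1,\qquad \ell=108\ln k<k/2,$$
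$$\epsilon=2^{-k}e^{-\ell},\qquad \zeta=e^{-k/\epsilon}.$$

By symmetry, assume that $\vec x(0)=0$. Let the number of clauses be Poisson with mean $M$, and ignore repetitions. Each possible clause is then present independently with probability $1-e^{-\lambda}$, where
$$\lambda\binom{N-1}{k-1}=\frac{kM}{2^kN}\le\rho .$$
The Poisson variable equals $M$ with probability $\Omega(N^{-1/2})$, so it suffices to bound failure probabilities by $O(1/N)$ in this model. From now on, "clause" means a present clause. Two clauses *meet* if they share a variable.

We realize the random choices of CFL as follows. Let $W,F$ be large integers depending on $k$, and put $T=2\cdot4^W\lceil b^{-1/2}\rceil$.

For $1\le t\le T$, a variable $v$ of age $u$ is away if $U_{v,t}<p(u)$, where the $U_{v,t}$ are independent and uniform on $[0,1]$. Call $t$ a *mark* of $v$ if $U_{v,t}<p(t)$. Since $u\le t$, a variable can be away only at its marks.

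For $t>T$, each variable has an independent unit-rate Poisson process $\Pi_v$ and a clock starting at zero. At age $u$ the clock advances by $\psi(u)=-\ln(1-p(u))$, and the variable is away if the clock passes a point of $\Pi_v$. The function $\psi$ is increasing, $\psi(0)=0$, and
$$\tfrac14\min(bu,1)\le\psi(u)\le\psi(u-1)+b\qquad(u\ge1).\tag{2}$$

For CFL, call a $k$-set $K$ *regular* if all of the following hold.

- **(R1)** No variable of $K$ has a mark at $T$, and marks of distinct variables of $K$ differ by at least $2$.
- **(R2)** For each $y\in K$ there are $u\le t\le T$ such that $U_{y,t}<p(u)$ and no other variable of $K$ has a mark in $[t-u,t-1]$.
- **(R3)** For each $v\in K$, the process $\Pi_v$ has no point in $[0,1/F]$ and at most $F+2h$ points in $[0,h]$ for every $h$.

For TF, let $T$ be the first iteration of Step 2, and call $K$ regular if no two of its variables ever own the same slot. A possible clause is regular if its set of variables is. Regularity is independent of the formula, and is independent across disjoint sets.

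**Lemma 1.** *The parameters can be chosen so that each $k$-set is irregular with probability at most $\zeta$. For CFL this holds for all sufficiently small $b$, and for TF whenever $P/n$ is sufficiently large.*

*Proof.* For TF the probability is at most $k^2(n+1)/P$.

For CFL, (R3) holds with probability tending to one as $F\to\infty$, by the strong law of large numbers. For fixed $W$, (R1) fails with probability at most $kp(T)+3k^2Tp(T)^2=O(\sqrt b)$.

For (R2), fix $y$. For $1\le i\le W$, put $t_i=4^i\lceil b^{-1/2}\rceil$ and $u_i=\lfloor1/(2kbt_i)\rfloor\le t_i/2$. As $b\to0$ we have $t_ip(u_i)\to1/(4k)$. For small $b$, therefore, some $t\in[t_i,2t_i)$ has $U_{y,t}<p(u_i)$ with probability at least $1/(5k)$. Given the first such $t$, another variable of $K$ has a mark in $[t-u_i,t-1]$ with probability at most $ku_ibt_i\le1/2$. The intervals $[t_i/2,2t_i)$ are disjoint, so (R2) fails with probability at most $k(1-1/(10k))^W$.

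Choose $F$ and $W$ large, and then $b$ small. ∎

We also require $b\le1/(800F^3)$.

### B. Revealing the formula

Condition on the algorithm's random choices. First reveal which irregular possible clauses are present. Then, at each iteration, reveal all remaining possible clauses that the current assignment violates. This determines the feedback.

When a variable $y$ first takes the value $1$, let $E_y$ be the set of regular possible clauses that contain $y$, are violated, and contain no other variable taking the value $1$ for the first time. These sets are disjoint, and no member of $E_y$ has been revealed before. Since $|E_y|\le\binom{N-1}{k-1}$, the conditional probability that none is present is at least $e^{-\rho}$.

We may therefore toss in advance a coin for each $y$, showing heads with probability $e^{-\rho}$. On heads, no member of $E_y$ is present. On tails, the present members are drawn from
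$$\frac{\mu-e^{-\rho}\delta_\emptyset}{1-e^{-\rho}},$$
where $\mu$ is their original product law. This leaves the joint law of the formula and the run unchanged. Since $\rho>1$, we obtain the following property.

> **(Rev)** Given all coins, the algorithm's random choices and the past, any $j$ specified possible clauses about to be revealed are all present with probability at most $(2\lambda)^j$.

Call $y$ *lucky* if its coin shows heads and, in the case of CFL, $\Pi_y$ has a point in $[0,0.01]$. Variables are lucky independently, each with probability at least $e^{-\rho}(1-e^{-0.01})>200\ln k/k$.

### C. The first T iterations

Write $\sigma=\vec x(T)$. Let $Z_t$ be the set of variables whose anchor is $1$ at the start of some iteration up to $\min(t,T)$, and let $Z=Z_T$. A variable is *quiet* if no irregular clause contains it.

**Lemma 2.**

1. *In a regular set, at most one variable is away at each iteration $t\le T$, and none is away at $T$.*
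2. *The number of quiet variables in $Z$ is at most the number of clauses violated at iteration $0$.*
3. *A lucky quiet variable $y$ with $\sigma_y=0$ has not taken the value $1$ by iteration $T$.*
4. *Every variable of a regular clause violated by $\sigma$ has taken the value $1$ before iteration $T$.*

*Proof.* Part 1 follows from regularity. Moreover, if one variable of a regular set is away at $t\le T$, no other is away at $t-1$.

Up to iteration $T$, an anchor changes only when its variable is away and satisfied. Only one variable of a regular clause is away at a time, so:

> **(Mon)** A regular clause that is satisfied by the anchors remains satisfied by them.

The same reasoning proves (Mon) within every test sweep of TF.

Suppose that a quiet variable $y$ begins a run of away iterations at $t$. At $t-1$ it was not away and belonged to a violated regular clause $C$. No other variable of $C$ is away at $t-1$ or during the run. Thus the anchors violate $C$, and by (Mon) so did $\vec x(0)$. In particular, the anchor of $y$ is $0$. If the run changes that anchor, this is the unique change that makes the anchors satisfy $C$. This proves Part 2. It also shows that a quiet variable with anchor $1$ stays at $1$ through iteration $T$.

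If a lucky quiet $y$ first takes the value $1$ at $t\le T$, every violated clause containing it would belong to $E_y$. There is none, so its anchor becomes $1$ and $\sigma_y=1$. This proves Part 3.

By Part 1 and (Mon), a regular clause violated by $\sigma$ is violated by the anchors throughout $[0,T]$. In TF each of its variables is tested. In CFL, take one of its variables $y$, and take $u,t$ from (R2). Unless $y$ has already been away, the clause is violated throughout $[t-u,t-1]$. Then $y$ has age at least $u$ and is away at $t$. ∎

Let $\mathcal G$ be the event that
$$\#\{\text{lucky variables}\}\ge110N\frac{\ln k}{k},\qquad |Z|\le2N\frac{\ln k}{k}.\tag{3}$$
The numbers of initially violated clauses and of irregular clauses have means at most $N\ln k/k$ and $\zeta M\le N/k^2$, respectively. Both have variance $O(N)$, because indicators on disjoint $k$-sets are independent. Lemma 2(2) and Chebyshev's inequality give $\Pr(\mathcal G)=1-O(1/N)$.

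### D. The structure of later activity

List the irregular clauses first. Then list the other clauses that are violated at some iteration $t\ge T$, in order of the first such iteration, breaking ties arbitrarily. A *seed* is a clause that is irregular or is violated by $\sigma$.

For an initial segment of this list, form the bipartite incidence graph between its clauses and their variables. A connected component of any such graph is a *cluster*.

A variable keeps its value in $\sigma$ until it has been unsatisfied. Every listed clause other than a seed therefore meets an earlier one, and every cluster contains a seed.

A clause $(K,\omega)$ is *rich* if at least three lucky variables $y\in K$ have $\omega_y=0$. Otherwise it is *poor*. The next lemma shows that rich clauses stop the spread of activity.

**Lemma 3.** *Suppose that deleting the edge between a variable $v$ and a rich clause $C$ cuts off from a cluster a tree that contains $C$ and no seed. Then every clause of that tree meets $C$.*

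*Proof.* Root the tree at $C$, and regard $v$ as the parent of $C$. Let $t^*$ be the iteration at which the last clause of the initial segment was listed. Every clause violated during $[T,t^*)$ belongs to the segment.

Consider a clause $C'$ of the tree, and the first iteration after $T$ at which a clause of its subtree is violated. All variables below $C'$ still hold their values in $\sigma$. There are no seeds, so the violated clause must be $C'$, and its forbidden pattern is $\sigma$ with its parent variable flipped. Consequently:

> **(Par)** During $[T,t^*)$, a variable of the tree holding its value in $\sigma$ is unsatisfied only when its parent clause is violated.

Choose a lucky $y\ne v$ in $C$ with $\omega_y=0$. It is quiet and has $\sigma_y=0$, so by Lemma 2(3) it has not flipped by iteration $T$. A child clause of $y$ would be violated at its first flip and would belong to $E_y$. Hence $y$ has no child. From its first flip until $t^*$, it stays satisfied at $1$, and $C$ is not violated.

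Suppose that the lemma fails. Then there is a downward path $C,w,C',z$ such that $z$ flips during $(T,t^*]$. Choose $z$ to be the first variable of $C'\setminus\{w\}$ to do so, at iteration $t_1$. During $[T,t_1)$, the clause $C'$ is violated exactly when $w$ differs from $\sigma_w$.

*The case of TF.* Since $z$ flips, the anchors violate $C'$, so $w$ has moved. Its first move violated $C'$ and was therefore forced. By (Par), $C$ was violated at the start of that forcing sweep. By (Mon), the anchors violated $C$ throughout the preceding test sweep. But $y$ would have flipped in that sweep, after which $C$ stays satisfied. This is a contradiction.

*The case of CFL.* Let $l_1,l_2,\dots$ be the lengths of the maximal runs in $[T,t^*)$ during which $C$ is violated. After the $i$th iteration of a run, the clock of $y$ advances by at least $\psi(i)$. All these advances except the last precede the first flip of $y$, so they total at most $0.01$. By (2), the last term $\psi(i)$ is at most $0.01+b$. Thus
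$$\sum_j\sum_{i\le l_j}\psi(i)\le0.02+b.$$
The lower bound in (2) now implies $bl_j<1$ for every $j$, and
$$b\sum_jl_j^2\le8(0.02+b)\le0.17.\tag{4}$$

During $[T,t_1)$, the variable $w$ is unsatisfied whenever it is away, so its anchor remains $\sigma_w$. Suppose that it is away $f=4F$ times in this interval, and let $h$ be its clock after the $f$th time.

By (Par), each earlier run of dissatisfaction of $w$ consists of some number $f'<f$ of away iterations and at most $f'+1$ of the runs counted in (4). By Cauchy–Schwarz, its length $L$ satisfies
$$L^2\le2f'^2+2f\sum l_j^2,$$
where the sum is over those runs. It contributes at most $bL^2$ to the clock. Summing gives $h\le2bf^2+0.34f$. Condition (R3) then gives
$$f\le F+2h\le0.93f+4bf^2,$$
which contradicts the choice of $b$.

So $w$ is away fewer than $4F$ times during $[T,t_1)$. By (Par), $z$ is unsatisfied only at those iterations. Its clock at $t_1$ is at most $b(4F)^2<1/F$, and by (R3) it cannot flip. This is again a contradiction. ∎

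Call a clause *special* if it is irregular or poor. The *core* of a cluster is obtained by repeatedly deleting nodes of degree at most one, other than special clauses. The cycle rank of a connected graph is its number of edges minus its number of nodes plus one.

**Lemma 4.** *The core is nonempty and connected, and has the same cycle rank $g$ as its cluster. If it has $m$ clauses, of which $s$ are special, then:*

1. *Every clause of the cluster meets a core clause or meets a clause that does.*
2. *$m\le12s+17g$.*
3. *Let $(K,\omega)$ be a regular core clause revealed at iteration $t$, and let $J$ be the set of its variables in the core. At most one $y\in K\setminus(J\cup Z_t)$ has $\omega_y=1$.*

*Proof.* By Lemma 2(3) and 2(4), a seed that is not special has three variables that each belong to an irregular clause. It therefore remains in the core, with degree at least three. Hence all seeds are in the core. The deleted nodes form trees attached to the core, whose clauses are rich and are not seeds. This gives the first assertion, and Lemma 3 gives Part 1.

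For Part 2 we may assume that the core has more than one node. Let $n_0$ be the number of its nodes that are special or have degree at least three. They are joined by $n_0-1+g$ paths whose interior nodes have degree two. Counting degrees gives
$$2(n_0-1+g)\ge s+3(n_0-s),$$
so $n_0\le2s+2g$.

The interior clauses of such a path are rich and are not seeds. Consider the initial segment ending just before the last of them is listed. The interior clauses on either side of the missing one lie in a tree to which Lemma 3 applies, so there are at most two on each side. Each path thus has at most five interior clauses, and
$$m\le(2s+2g)+5(2s+3g)=12s+17g.$$

For $t\le T$, Part 3 follows from Lemma 2(1). For $t>T$, each variable of $K\setminus J$ is the root of a tree without seeds, attached only through this clause. It holds its value in $\sigma$ when the clause is first violated. If that value is $1$, the variable belongs to $Z=Z_t$. ∎

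### E. All clusters are small

**Lemma 5.** *There is $c=c(k)\ge1$ such that, with probability $1-O(1/N)$, every cluster has at most $n=\lceil c\ln N\rceil$ clauses and cycle rank at most one.*

*Proof.* We first bound the expected number of cores with $m$ clauses and cycle rank $g$, on the event $\mathcal G$.

*Shapes.* A *shape* is a bipartite plane tree rooted at a clause node, with $m$ clause nodes and $q$ variable nodes, together with $g$ further edges. Each clause node is labelled irregular, regular and poor, or regular and rich. We consider only shapes that satisfy Lemma 4(2) and in which each variable node $v$ has degree $d_v\ge2$. A shape has $I=m+q-1+g$ edges, so
$$q\le m+g,\qquad I\le2(m+g).$$
We may also assume $q\le km$. For given $m,q,g$, there are at most $4^{m+q}(mq)^g3^m$ shapes.

An *embedding* assigns distinct variables and distinct clauses to the nodes. The clauses must have the stated labels and share exactly the variables prescribed by the shape. The regular ones must satisfy Lemma 4(3).

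Let $a_v$ be the number of children of $v$ in the plane tree. Reordering children shows that each core yields at least $\prod_va_v!$ pairs of a shape and an embedding. We may therefore weight each embedding by $1/\prod_va_v!$. Note that
$$\prod_v\frac{d_v!}{a_v!}\le2^Im^g.\tag{5}$$

*Regular clause nodes.* Fix the images of the variable nodes, in at most $N^q$ ways. Consider a regular clause node of degree $j$, with prescribed variables $J$. Call a possible clause containing $J$ a *candidate* if it has the required label and satisfies Lemma 4(3) when revealed. Given the coins and the algorithm's random choices, this is determined before its presence is revealed.

All but at most one of a candidate's other variables either have $\omega_y=0$ or belong to $Z$. By (3), the number of candidates over the whole run is at most
$$2^j(k+1)\Bigl(1+\frac{2\ln k}{k}\Bigr)^k\frac{N^{k-j}}{(k-j)!}.$$

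For a poor candidate, all but at most three of these variables are either unlucky with $\omega_y=0$, or in $Z$ with $\omega_y=1$. By (3), there are at most $N(1-\ell/k)$ such pairs of a variable and a value. Since $(1-\ell/k)^{k-j-3}\le e^{-\ell}2^{j+3}$, the number of poor candidates is at most
$$2^j(2k)^3\,e^{-\ell}\,2^{j+3}\frac{N^{k-j}}{(k-j)!}.$$

Number the candidates for each node in the order in which they are revealed. For any choice of one index per node, (Rev) bounds the probability that the indicated candidates are distinct and all present by a factor $2\lambda$ per node. Sum over the indices, using
$$\lambda\frac{N^{k-j}}{(k-j)!}\le k\Bigl(\frac kN\Bigr)^{j-1}.$$
Each regular node then contributes at most
$$k^6\,4^j\,(k/N)^{j-1},\tag{6}$$
with a further factor $e^{-\ell}$ if it is poor. This bound holds conditionally on the coins, the algorithm's random choices and the irregular clauses.

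*Irregular clause nodes.* Suppose that there are $i$ of these. Fix their $k$-sets, and choose a maximal disjoint subfamily, with $\nu$ members and union $V$. Set $d_v=1$ for variables that are not nodes of the shape. By maximality, $i\le\sum_{v\in V}d_v$. Lemma 1 and the inequality $e^{-1/\epsilon}\le\epsilon^dd!$ bound the probability that all $i$ sets are irregular by
$$\zeta^\nu=\prod_{v\in V}e^{-1/\epsilon}\le\epsilon^i\prod_vd_v!.$$
Each set has $2^k$ patterns, and $2^k\epsilon=e^{-\ell}$. So each irregular node also contributes at most $e^{-\ell}$ times (6), apart from the overall factor $\prod_vd_v!$.

*Summation.* Combining these bounds with (5), the expected number of cores is at most
$$\sum_q4^{m+q}(mq)^g3^m\cdot2^Im^g\cdot N^q\cdot k^{6m}4^I\Bigl(\frac kN\Bigr)^{q-1+g}e^{-\ell(m-17g)/12}.$$
Since $\ell/12=9\ln k$ and $k>6144$, this is at most
$$N\,k^{-m}\Bigl(\frac{c_1m^3}{N}\Bigr)^g.$$
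Summing over $m$ and $g$ shows that, with probability $1-O(1/N)$,
$$\text{every core with }m\le\ln^2N\text{ has }m<\ln N\text{ and }g\le1.\tag{7}$$

*From cores to clusters.* The expected number of clauses meeting a fixed $k$-set is at most $k^22^k$. Counting spanning plane trees therefore gives
$$\mathbb E\,\#\{\text{connected sets of }m\text{ clauses}\}\le Nc_2^m,\tag{8}$$
with $c_2\ge1$. Given such a set, the number $X$ of other clauses meeting it satisfies $\mathbb Ee^X\le\exp(2k^22^km)$. By a union bound, with probability $1-O(1/N)$, every connected set of $m$ clauses meets at most $c_3(m+\ln N)$ clauses, for every $m$.

Apply this twice and use Lemma 4(1). A cluster whose core has fewer than $\ln N$ clauses then has at most $n=\lceil c\ln N\rceil$ clauses, for a suitable $c=c(k)$.

Finally, add the listed clauses one at a time. Each merges at most $k$ clusters. If these have at most $n$ clauses each, the new cluster has at most $kn+1\le\ln^2N$. By (7), its cycle rank is at most one and its core has fewer than $\ln N$ clauses. It therefore has at most $n$ clauses, and induction completes the proof. ∎

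In a graph of cycle rank at most one, every subgraph has at most as many edges as nodes. Any $j$ clauses of such a cluster thus contain at least $(k-1)j$ variables. By Hall's theorem, each clause can be assigned its own variable, so the cluster is satisfiable.

### F. Proof of Theorem 1

Condition on the formula, and view CFL as a Markov chain with its natural filtration. At iteration $t\ge T$, consider the connected components of the clauses that have actually been violated during $[T,t]$. Each lies within a cluster. On the event of Lemma 5, each is therefore satisfiable and has at most $n$ clauses.

Divide the time after $T$ into periods of $n$ iterations. Call a period a *trial* for a clause $C$ if, at its start, $C$ is violated and its component $\Gamma$ is satisfiable and has at most $n$ clauses. The trial *succeeds* if, during the period, $\Gamma$ grows or all its clauses are satisfied at once.

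Fix an assignment satisfying $\Gamma$. Consider the event that, until success, each unsatisfied variable of $\Gamma$ next takes its value in this assignment. A variable that has taken that value keeps it. A violated clause of $\Gamma$ is therefore satisfied from the next iteration onward, so each clause is violated at most once. Success follows within $n$ iterations and after at most $kn$ prescribed choices, each of probability at least $b/2$. Every trial thus succeeds with conditional probability at least
$$\beta=(b/2)^{kn}.$$

A component whose clauses are all satisfied stays so until it grows. On the event of Lemma 5, each clause consequently has at most $2n$ successful trials. The probability that a clause has more than $N/\beta$ trials but at most $2n$ successes is $e^{-\Omega(N)}$.

There are at most $(2N)^k$ clauses. With probability $1-O(1/N)$, one of the first $(2N)^kN/\beta+1$ periods therefore starts with no violated clause. Since $T$ is constant and $1/\beta$ is polynomial in $N$, the theorem follows. ∎

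### G. Proof of Theorem 2

Take $n$ from Lemma 5, and let $P/n$ be a large constant. Call a block *clean* for a set of clauses if none of them contains two variables owning the same slot in that block. The slots are independent of the formula. By (8), the expected number of connected sets of at most $n$ clauses with no clean block is at most
$$nNc_2^n\,(k^2n/P)^n=O(1/N).$$

Consider a cluster $\Gamma$ of the complete list, taken at the end of Step 2. We may assume that it has at most $n$ clauses, cycle rank at most one, and a clean block. From iteration $T$ onward, its variables are unsatisfied only through its own clauses. Below, clauses are evaluated at the anchors.

Fix an epoch of the clean block. Charge each move in $\Gamma$ to a clause that contains the moving variable and was violated just before the move. That variable locks, so the clause stays satisfied for the rest of the epoch. Since the block is clean, distinct moves are charged to distinct clauses.

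Whenever a violated clause has an unlocked variable at the start of a pair of sweeps, that pair contains a move in $\Gamma$. The epoch has $n$ pairs and $\Gamma$ has at most $n$ clauses. Hence every clause violated at the end of the epoch has had all $k$ of its variables moved.

Let $m$ and $m'$ be the numbers of clauses of $\Gamma$ violated at the start and at the end, and let $z$ be the number of moves. Of the charged clauses, some number $z'\ge z-m$ were satisfied at the start. Each of these contains at least two moved variables. Consider the subgraph on the $z$ moved variables, these $z'$ clauses and the $m'$ clauses violated at the end. It has at most as many edges as nodes, so
$$2z'+km'\le z+z'+m'.$$
It follows that $m'\le m/(k-1)$.

After the $\lceil\log_2n\rceil+1$ epochs of the clean block, no clause of $\Gamma$ is violated, and none of its variables changes again. This holds for every cluster, so the whole formula is satisfied by the end of Step 2. The number of iterations is $O(Pn^2\log n)=O_k(\log^3N\log\log N)$. ∎
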